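# Shortest Residuals Accelerate Projection and Contraction Methods for Skew-Symmetric Equations and Nondegenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Han's projection and contraction method deflects a profitable direction by the previous search direction. We determine what this memory gains for He's directions when the mapping is affine with a skew-symmetric matrix. Let $\ell$ and $L$ be the extreme positive singular values of the matrix. For unconstrained problems with $L\ge2\max\{1,\ell\}$, the worst-case asymptotic number of iterations per digit has exact order $L/\min\{\ell,\ell^2\}$. No other choice of positive stepsizes and nonnegative deflection parameters has a better order. For $\ell\ge1$, the order is the condition number, while the method without memory can need its square. The asymptotic upper bound survives any finite number of active projections. It therefore extends to linear programs with unique primal and dual solutions, where only the active submatrix enters the bound.

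**Keywords**—Variational inequality problems, Projection and contraction methods, Shortest residuals, Accelerated convergence, Linear programming.

## 1. INTRODUCTION

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $F(x)=Mx+q$ with $M^T=-M\ne0$. We consider the variational inequality problem of finding $x^*\in\Omega$ with

$$(x-x^*)^TF(x^*)\ge0,\qquad\forall x\in\Omega.\tag{1}$$

Bilinear saddle point problems and linear programs have this form.

Projection and contraction methods use a *profitable direction* $g$ and a continuous *error measure* $\varphi\ge0$ on $\Omega$. The function $\varphi$ vanishes exactly on the solution set $\Omega^*$, and $(x-x^*)^Tg(x)\ge\varphi(x)$ for $x\in\Omega$, $x^*\in\Omega^*$. With $e(x)=x-P_\Omega[x-F(x)]$, two such pairs, due to He [2,3], are

$$g=M^Te+F,\qquad\varphi=e^TF,\tag{2}$$

$$g=(I+M^T)e,\qquad\varphi=\|e\|^2.\tag{3}$$

See also Solodov and Tseng [4]. Han [1] shortens $g$ by adding a nonnegative multiple of the previous search direction, in analogy with the method of shortest residuals. For subgradients, this rule goes back to Camerini, Fratta and Maffioli [5]. Han proves global convergence and reports savings in experiments, but his estimates give no better order than is known without memory.

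We ask whether the memory changes the order of convergence. Let $\ell$ and $L$ be the smallest positive and the largest singular values of $M$, and put

$$\kappa=\frac L\ell,\qquad m=\sqrt{1+L^2},\qquad\delta(M)=\frac{\min\{\ell,\ell^2\}}{m}.$$

We prove the following for Han's unmodified algorithm, with an absolute constant $c>0$.

- If $\Omega=\mathbb R^n$, the asymptotic convergence factor is at most $e^{-c\delta(M)}$ (Theorem 3.6). For $L\ge2\max\{1,\ell\}$, the exponent is sharp up to a constant, even among all rules with positive stepsizes and nonnegative deflection parameters (Theorem 5.1).
- If also $\ell\ge1$, relative error $\varepsilon\le1/e$ is reached in $O(\kappa^{3/2}\log(1/\varepsilon))$ iterations. When $\log(1/\varepsilon)$ lies outside $(\ell/34,L)$, $O(\kappa\log(1/\varepsilon))$ iterations suffice (Theorem 3.8).
- On the nonnegative orthant, with the usual reduced form of (2) and a strictly complementary limit, the asymptotic bound holds with the active principal submatrix in place of $M$ (Theorem 4.1).

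Multiplying $F$ by any sufficiently large constant gives $\ell\ge1$ and $\delta(M)\ge1/(\sqrt2\kappa)$. An unnecessarily large constant does not harm the asymptotic bound.

AN ILLUSTRATIVE EXAMPLE. Let $\Omega=\mathbb R^4$, $q=0$, $L^2\ge1+\ell^2$, and

$$M=\operatorname{diag}(\ell E,LE),\qquad E=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Choose $x^0$ with $\|M^2x^0\|^2/\|Mx^0\|^2=(\ell^2+L^2-1)/2$. The method without memory has stepsize $\varphi/\|g\|^2=2/(1+\ell^2+L^2)$. It multiplies the norms of both blocks of $x^0$ by

$$\left(1-\frac{4\ell^2L^2}{(1+\ell^2+L^2)^2}\right)^{1/2},$$

so the same situation recurs at every iteration. For large $\kappa$, each digit costs order $\kappa^2$ iterations. With Han's memory and $\ell\ge1$, the asymptotic cost is $O(\kappa)$.

This gain does not come from conjugacy. Without constraints, $g=M^TF+F$, and deleting the term $F$ would give Craig's conjugate gradient method [6]. With that term, consecutive residuals are not orthogonal and there is no finite termination.

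Earlier results on conjugate gradients with a disturbed memory are mostly negative. Crowder and Wolfe [7] and Powell [8] show that a nonstandard first direction can destroy termination. Das Gupta et al. [9] and Kuruzov et al. [10] give strongly convex examples without acceleration. For bilinear problems, order $\kappa$ is attained by momentum tuned to the spectrum [11]. For linear programs, accelerated rates are attained by restarts [12,13], with a stepsize limited by the norm of the whole matrix. Han's algorithm has no tuned momentum, restart schedule or estimate of $\|M\|$, and it never moves away from a solution. To our knowledge, no accelerated rate has been proved for it.

Our proof rests on the term $F$. We show that this term damps the memory and, on average, makes the plane of the search direction and the next residual nearly invariant under $M$. Near invariance forces the residual to be large compared with the error, and then the steps are long.

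Section 2 introduces a potential function. Section 3 proves the upper bounds, Section 4 treats constraints, and Section 5 proves the lower bound. Throughout, $\Omega^*\neq\emptyset$, and $c,C$ denote positive absolute constants that may change from line to line.

## 2. PRELIMINARIES

**Definitions.** For $y\ge\log4$, let

$$f(y)=2+\int_0^1\log\left(s^2+\tfrac14e^y(1-s^2)\right)ds,$$

and let $f(y)=2+\frac23(y-\log4)$ otherwise. Put $\bar f(y)=\int_0^1f(y-2\log s)\,ds$. For $J\ne0$ and $\Sigma>0$, define

$$\Psi(J,\Sigma)=\int_0^Jf\left(\log\frac{\Sigma}{j^2}\right)dj=J\,\bar f\left(\log\frac\Sigma{J^2}\right).$$

**LEMMA 2.1.** *The functions $f,\bar f$ are convex, $\frac23\le f'\le\bar f'\le1$, and $s\mapsto\bar f(\log s)$ is concave. Also, $f(0)>0$, and $f(y)-y$ is bounded on every half-line $[y_0,\infty)$. For $0<t<1$,*

$$\log\frac t{1-t}=(2t-1)\,f\left(\log\frac1{t(1-t)}\right).\tag{4}$$

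PROOF. The $y$-derivative of the integrand defining $f$ is a number $\pi\in[0,1]$, and its second derivative is $\pi(1-\pi)$. At $y=\log4$ we have $\pi=1-s^2$, whose integral is $2/3$. Thus $f$ is $C^1$, $\frac23\le f'\le1$, and $0\le f''\le f'$ away from $\log 4$. This gives the convexity and concavity assertions, and $\bar f'\ge f'$ because $f'$ is nondecreasing. The assertions on $f(0)$ and $f(y)-y$ follow from the definition.

Let $\gamma=|2t-1|>0$. At the argument in (4), the integrand is $\log\frac{1-\gamma^2s^2}{1-\gamma^2}$. Integration gives $f=\gamma^{-1}\log\frac{1+\gamma}{1-\gamma}$, which is (4). The case $t=1/2$ is trivial. ∎

## 3. THE METHOD AND ITS CONVERGENCE RATE

**Algorithm 3.1 (Han [1]).**

Step 0. Choose $x^0\in\Omega$ and set $d_{-1}=0$, $\beta_0=0$, $k=0$.

Step 1. Compute $g_k=g(x^k)$ and $\varphi_k=\varphi(x^k)$. Stop if $\varphi_k=0$.

Step 2. If $k\ge1$, let $\beta_k=\max\{0,-g_k^Td_{k-1}/\|d_{k-1}\|^2\}$. Set $d_k=g_k+\beta_kd_{k-1}$.

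Step 3. Set $x^{k+1}=P_\Omega[x^k-\varphi_kd_k/\|d_k\|^2]$, increase $k$ by one and return to Step 1.

Step 2 gives $g_k^Td_k=\|d_k\|^2$, so $\|d_k\|\le\|g_k\|$. By [1, Lemma 3.1 and Theorem 3.2], every $\bar x\in\Omega^*$ satisfies

$$d_k^T(x^k-\bar x)\ge\varphi_k,\qquad\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\varphi_k^2/\|d_k\|^2.\tag{5}$$

If $g$ is bounded on bounded sets, it follows that $\varphi_k\to0$ and that the iterates converge to a solution.

Let $\Pi$ be the orthogonal projector onto the range of $M$. A *trajectory* is a finite or infinite sequence $(z_k,p_k)$, with $0\ne z_k\in\operatorname{range}M$, that satisfies

$$z_{k+1}=z_k-\frac{\Pi p_k}{\|p_k\|^2},\qquad p_{k+1}=\theta_{k+1}p_k+\frac{g_{k+1}}{\varphi_{k+1}},\qquad\theta_{k+1}=\max\left\{0,\frac{-g_{k+1}^Tp_k}{\varphi_{k+1}\|p_k\|^2}\right\},\tag{6}$$

$$g_k^Tp_k=\varphi_k\|p_k\|^2,\qquad p_k^Tz_k\ge1.\tag{7}$$

Here $r_k=Mz_k$, $\varphi_k=\|r_k\|^2$ and $g_k=(I+M^T)r_k$. It follows that

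$$p_k^Tz_{k+1}\ge0,\qquad\|z_{k+1}\|^2\le\|z_k\|^2-\|p_k\|^{-2}.\tag{8}$$

A trajectory is *fresh* if $p_0=g_0/\varphi_0$. For $\Omega=\mathbb R^n$, the pairs (2) and (3) coincide, and Algorithm 3.1 produces the fresh trajectory $z_k=\Pi(x^k-x^*)$, $p_k=d_k/\varphi_k$. In this case $\|z_k\|=\operatorname{dist}(x^k,\Omega^*)$. Other trajectories will arise in Section 4.

Put $T=I+M^TM$ and

$$a_k=\varphi_k\|p_k\|^2,\qquad b_k=\varphi_{k+1}\|p_k\|^2,\qquad J_k=p_k^Tr_k,\qquad K_k=p_k^TTr_k,$$

$$t_k=\frac{J_k^2}{b_k},\qquad\rho_k=\frac{r_k^TTr_k}{\varphi_k}\in[1+\ell^2,m^2],\qquad\xi_k=\frac{\ell^2\|z_k\|^2}{\varphi_k}\le1.$$

When discussing one iteration, we omit the index $k$ and use a prime for the index $k+1$.

**LEMMA 3.1.** *On every trajectory, $J=p^Tr'$, $K=p^TTr'$, $r'^TMp=J-b$, and*

$$\theta'=\max\{0,1-2J/b\},\qquad J'=\theta'J+1,\qquad K'=\theta'K+\rho'.\tag{9}$$

*Both $a$ and $b$ lie in $[J^2,m^2]$. Moreover, $1-2t\le J'-J\le1$, with equality on the left if $J<0$ or $J>2$.*

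PROOF. We have $r-r'=Mp/\|p\|^2$. The first two identities hold because $M$ and $TM$ are skew-symmetric. By (7), $r^TMp=a-J$, and hence $\|p\|^2r^Tr'=J$. This gives $r'^TMp=J-b$ and $g'^Tp=2J-b$, which proves the formula for $\theta'$. The other parts of (9) follow by taking inner products of $p'$ with $r'$ and $Tr'$.

The Cauchy–Schwarz inequality gives $J^2\le a$ and $J^2\le b$. By (7), $a\le\|g\|^2/\varphi\le m^2$. Also, $a+b-2J=\|Mp\|^2/\|p\|^2\le L^2$, so $b\le L^2+2J-J^2\le m^2$. The last assertion follows from (9), since $\theta'=0$ is possible only if $0<J\le2t\le2$. ∎

Call a trajectory *regular* if either $J_k\ge1$ for all $k$ or $J_k<0$ for all $k$, and if $\Sigma_k=K_k/J_k$ always lies in $[1,m^2+1]$. By (9),

$$\Sigma'=\Sigma+(\rho'-\Sigma)/J'.\tag{10}$$

**LEMMA 3.2.** *A fresh trajectory is regular, with $J_k\ge1$ and $\Sigma_k\le m^2$. Every infinite trajectory becomes regular after finitely many terms are deleted.*

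PROOF. If some $J_k\ge0$, all later ones lie in $[1,m]$. By (10), the distance from $\Sigma$ to $[1+\ell^2,m^2]$ is then multiplied by at most $1-1/m$ at each step. A fresh trajectory has $J_0=1$ and $\Sigma_0=\rho_0$. This proves both assertions in this case.

Suppose that $J_k<0$ for all $k$, so that $\theta_{k+1}\ge1$. For each fixed $s$, the sequence $K_k-sJ_k$ is bounded, and

$$K'-sJ'=\theta'(K-sJ)+\rho'-s.$$

For $s=1$, a nonnegative term would force divergence to $+\infty$. For $s=m^2+1$, a nonpositive term would force divergence to $-\infty$. Thus $1<\Sigma_k<m^2+1$. ∎

The next lemma measures how far the plane of $p$ and $r'$ is from being invariant under $M$.

**LEMMA 3.3.** *At each iteration of a regular trajectory, there are $W\ge1/t$ and $P,Q\ge0$ such that*

$$a=tW(1+P),\qquad\rho'=W(1+Q),\qquad t(1-t)W=J^2-2Jt+t.\tag{11}$$

*With $\eta=\Sigma/W$ and $\Gamma=\log((1+P)(1+Q))$, we have*

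$$2\log(1+|\eta-1|)\le\Gamma.\tag{12}$$

*If $|J|\ge2$, then $t<1$ and*

$$\xi'\le3(P+Q)/(1-t).\tag{13}$$

PROOF. Let $u=r'/\|r'\|$, $v=p/\|p\|$ and $\tau=u^Tv=J/\sqrt b$. Then

$$u^TMv=(J-b)/\sqrt b,\qquad\|p\|r=\sqrt b\,u+Mv.$$

If $t=1$, then $u^TMv=0$, so $J=b=1$ and $u=v$. In this case take $W=1$ and $P=Q=\|Mu\|^2$.

Otherwise write $v=\tau u+\sqrt{1-t}\,w$, where $w\perp u$ is a unit vector. The number $\omega=w^TMu$ satisfies $\omega\sqrt{1-t}=(b-J)/\sqrt b>0$, and hence

$$t(1-t)\omega^2=(J-t)^2.$$

Put $W=1+\omega^2$, which gives the last identity in (11). We have $|J-t|\ge1-t$. This is clear if $J\ge1$, and it follows from $J'=J+1-2t<0$ if $J<0$. Thus $W\ge1/t$.

There are vectors $e_1,e_2$, orthogonal to $u$ and $w$, with

$$Mu=\omega w+e_1,\qquad Mv=\omega(\tau w-\sqrt{1-t}\,u)+\tau e_2.$$

Consequently,

$$\|p\|r=\tau(u+\omega w+e_2),\qquad\rho'=W+\|e_1\|^2,\qquad\Sigma=v^TTu/\tau=W+e_1^Te_2.$$

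Take $P=\|e_2\|^2/W$ and $Q=\|e_1\|^2/W$. Then (11) holds, and $|\eta-1|\le\sqrt{PQ}$ implies (12).

Finally,

$$M\left(\frac{z'}{\|r'\|}+\frac{\Pi w}\omega\right)=\frac{\tau(e_2-e_1)}{\omega\sqrt{1-t}}.$$

Since $z'^Tu=0$ and $z'^Tv\ge0$, we have $z'^T\Pi w\ge0$. The squared norm of the left side is therefore at least $\xi'$. If $|J|\ge2$, then $\omega\ge2$, and (13) follows. ∎

Set

$$G_k=(1-t_k)\Gamma_k,\qquad h_k=\frac1{4+|J_k|},\qquad\Psi_k=\Psi(J_k,\Sigma_k),\qquad\Delta_k=\log\frac{\|z_k\|^2}{\|z_{k+1}\|^2}.$$

The following inequality is the main step of the proof.

**LEMMA 3.4.** *On a regular trajectory,*

$$\log\frac{\varphi_k}{\varphi_{k+1}}+\Psi_{k+1}-\Psi_k\ge\frac13G_k-Ch_k.\tag{14}$$

PROOF. Denote the left side by $\Lambda$, and put $X=\rho'/\Sigma=(1+Q)/\eta$. By (10) and (11),

$$\frac{\Sigma'}\Sigma=1+\frac{X-1}{J'},\qquad\frac\varphi{\varphi'}=\frac{t^2W(1+P)}{J^2}.\tag{15}$$

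All implied constants in this proof are absolute.

*Case 1: $|J|<3$.* Since $|J'|<4$ and $\Sigma,\Sigma'\ge1$, Lemma 2.1 gives

$$\Psi_{k+1}-\Psi_k=J'\log\Sigma'-J\log\Sigma+O(1).$$

Both for $J'\ge1$ and for $J'<0$, we have $J'\log(1+(X-1)/J')\ge\log X$. Using also $J'-J\ge1-2t$, we obtain

$$\begin{aligned}\Lambda&\ge\log(t^2W(1+P))+(1-2t)\log\Sigma+\log X-C\\&=2\log t+2(1-t)\log W+\Gamma-2t\log\eta-C\\&\ge2t\log t+(1-t)\Gamma-C.\end{aligned}$$

The last step uses $W\ge1/t$ and (12). This proves (14), because $h>1/7$.

*Case 2: $|J|\ge3$.* Now $J'=J+1-2t$ and $|J'|\ge2$. Let $y=\log(\Sigma/J'^2)$, and let $\mu\in[2/3,1]$ be the derivative of $\bar f$ at $y$. Since $f$ is 1-Lipschitz,

$$\Psi(J',\Sigma)-\Psi(J,\Sigma)=(1-2t)f(y)+O(h).\tag{16}$$

We next claim that

$$\Psi(J',\Sigma')-\Psi(J',\Sigma)\ge2\mu\log\frac{1+X}2.\tag{17}$$

If $J'\ge2$, convexity of $\bar f$ bounds the left side below by $\mu J'\log(1+(X-1)/J')$. For fixed $\mu$, this expression is nondecreasing in $J'$. If $J'<0$, concavity of $\bar f\circ\log$ bounds the left side below by $\mu(X-1)$. In both cases (17) follows.

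By (11), $\log(t(1-t)W/J^2)=O(h)$. Hence $y-\log\eta=\log\frac1{t(1-t)}+O(h)$. Equations (4) and (15) now give

$$\log(\varphi/\varphi')=\log(1+P)-(1-2t)f(y-\log\eta)+O(h).$$

Adding (16) and (17), we get $\Lambda\ge\Lambda_0-Ch$, where

$$\Lambda_0=\log(1+P)+(1-2t)\,[f(y)-f(y-\log\eta)]+2\mu\log\frac{1+X}2.$$

Suppose that $\eta\ge1$. By Lemma 2.1, the bracket lies in $[0,\mu\log\eta]$. Using $2\log\frac{1+X}2\ge\log X$ and (12), we find

$$\Lambda_0\ge\mu\left(\Gamma-\max\{1,2t\}\log\eta\right)\ge\mu\min\{\tfrac12,1-t\}\Gamma\ge\tfrac13(1-t)\Gamma.$$

Suppose that $\eta<1$. The middle term of $\Lambda_0$ is at least $\log\eta$. Also $X>1$ and $1+X\ge\sqrt{1+Q}\,(1+1/\eta)$. Therefore

$$\Lambda_0\ge\tfrac23\Gamma+\tfrac43\log\frac{1+\eta}2-\tfrac13\log\eta\ge\tfrac23\Gamma+\tfrac23\log\frac{1+\eta}2.$$

Since $(1+\eta)(2-\eta)\ge2$, inequality (12) gives $\log\frac{1+\eta}2\ge-\Gamma/2$. Thus $\Lambda_0\ge\Gamma/3$. ∎

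Estimate (13) deteriorates when $t$ is near one. We handle this by considering two consecutive iterations.

**LEMMA 3.5.** *On a regular trajectory, for $k\ge1$,*

$$\xi_k\le\tfrac12\xi_{k+1}+C(G_{k-1}+G_k+\Delta_k+h_k).\tag{18}$$

PROOF. Since $\xi_k\le1$, we may assume that $|J_k|\ge3$ and $e^{\Delta_k}\le3/2$.

If $b_k\le a_k/3$, then $\xi_k=e^{\Delta_k}(b_k/a_k)\xi_{k+1}\le\xi_{k+1}/2$.

If $t_{k-1}\le0.9$, then (13) gives $\xi_k\le\min\{1,30(P_{k-1}+Q_{k-1})\}\le CG_{k-1}$.

In the remaining case, note that $\theta_k>0$, because $J_k\ne1$. Hence $p_k\perp p_{k-1}$. Bessel's inequality for $r_k$ gives $J_k^2/a_k\le1-t_{k-1}<0.1$, and so $t_k<0.3$. By (11),

$$1+P_k=\frac{(1-t_k)a_k}{J_k^2-2J_kt_k+t_k}\ge\frac{0.7\cdot10}{(4/3)^2}>3.$$

Thus $G_k\ge0.7\log3$, and (18) holds again. ∎

**THEOREM 3.6.** *There is an absolute constant $c>0$ such that every infinite trajectory satisfies*

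$$\limsup_{k\to\infty}\|z_k\|^{1/k}\le e^{-c\delta(M)}.$$

PROOF. By Lemma 3.2, we may assume regularity. Fix $N$ and put

$$\Delta=\sum_{k<N}\Delta_k,\qquad\Xi=\sum_{k=1}^N\xi_k,\qquad H=\sum_{k<N}h_k.$$

By (8),

$$e^{\Delta_k}-1\ge\frac{\ell^2}{b_k\xi_{k+1}}.\tag{19}$$

Thus either $\Delta_k>1$ or $\ell b_k^{-1/2}\le\sqrt{2\Delta_k\xi_{k+1}}$. Since $b_k\le m^2$, summation gives

$$\frac{N\ell}m\le\Delta+\sqrt{2\Delta\Xi},\qquad\sum_{k<N}\min\{1,b_k^{-1/2}\}\le\Delta+\frac{\sqrt{2\Delta\Xi}}\ell.\tag{20}$$

Next, $|J'-J|\le1$ implies

$$(1-2t)h\le(J'-J)h\le\int_J^{J'}\frac{dj}{4+|j|}+\frac h4.$$

Summing and using $th\le\min\{1,b^{-1/2}\}$, we obtain

$$H\le m+3\Delta+3\ell^{-1}\sqrt{2\Delta\Xi}.$$

Let $D=m+\log\kappa+\max\{0,\Psi_N-\Psi_0\}$. Since $\log(\varphi_0/\varphi_N)\le\Delta+2\log\kappa$, summing (14) and (18) yields

$$\Xi\le C(\Delta+H+D)\le C\left(\Delta+\ell^{-1}\sqrt{\Delta\Xi}+D\right).$$

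Hence $\Xi\le C((1+\ell^{-2})\Delta+D)$. Inserting this in the first part of (20) gives

$$N\le C\left(\frac\Delta{\delta(M)}+\frac m\ell\sqrt{D\Delta}\right).\tag{21}$$

The number $D$ is bounded independently of $N$, because $|J_k|\le m$ and $1\le\Sigma_k\le m^2+1$. Thus $\liminf\Delta/N\ge c\delta(M)$. Since $\Delta=2\log(\|z_0\|/\|z_N\|)$, the assertion follows. ∎

The last term in (21) grows when $M$ is multiplied by a large constant. For fresh trajectories, a second argument covers that situation. The quantity $\mathcal E$ in its proof is modelled on the integrals of the discrete Neumann system [14].

**LEMMA 3.7.** *If the trajectory is fresh, $\ell\ge1$ and $\Delta\le\ell/17$, then $\Xi\le C(1+\Delta)$.*

PROOF. By induction, $p_k\in\operatorname{range}M$, $p_k^Tz_k=1$ and $p_k^Tz_{k+1}=0$. Also $0\le\theta_k\le1$. Let $R=\ell^2(M^TM+\ell^2I)^{-1}$, so that $RM^TM=\ell^2(I-R)$. Define

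$$\mathcal E(z,p)=(z^TM^TRMz)(p^TRp)-(p^TRMz)^2-\ell^2(p^TRz)(1-p^TRz).$$

By the Cauchy–Schwarz inequality, $\mathcal E(z,p)\le0$ implies $p^TRz\in[0,1]$. Put

$$U_k=p_k^TRz_k,\qquad V_k=p_k^TRr_k,\qquad\zeta_k=\frac{p_k^TRp_k}{\|p_k\|^2}\le1,\qquad\bar\xi_k=\frac{r_k^TRr_k}{\varphi_k}\ge\frac{\xi_k}2.$$

Write $\hat U=p^TRz'=U-\zeta$, and note that $p^TRr'=V$. From (6),

$$r^TRr-r'^TRr'=\frac{\ell^2(1-U-\hat U)}{\|p\|^2},\qquad U'=\theta'\hat U+\bar\xi',\qquad V'=\theta'V+\bar\xi',$$

$$p'^TRp'=\theta'^2p^TRp+\frac{2\theta'(V-\ell^2\hat U)+\ell^2(1-\bar\xi')+\bar\xi'}{\varphi'}.$$

Substitution gives

$$\mathcal E(z',p)=\mathcal E(z,p),\qquad\mathcal E(z',p')=\theta'^2\mathcal E(z',p)-\ell^2\theta'(1-\theta')\hat U.$$

The same calculation with $\theta'=0$ gives $\mathcal E(z_0,p_0)=0$ and $U_0=V_0$. By induction, all these values of $\mathcal E$ are nonpositive and $U,\hat U\in[0,1]$. Consequently,

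$$b_k\bar\xi_{k+1}\zeta_k\le V_k^2+\ell^2/4,\qquad0\le V_k\le1+\sum_{j<k}\zeta_j,$$

where the second assertion uses $V'-U'=\theta'(V-U+\zeta)$.

If $V_k\le2\ell$, then (19) and $\zeta_k\le1$ imply $\zeta_k\le17\Delta_k$. Since $1+17\Delta\le2\ell$, induction proves this bound for all $k<N$. Finally,

$$\bar\xi'\le U'-U+\zeta+1-\theta',\qquad1-\theta'\le2\min\{1,b^{-1/2}\}.$$

Summing and using (20), we get $\Xi/2\le1+19\Delta+2\sqrt{2\Delta\Xi}$, which proves the lemma. ∎

**THEOREM 3.8.** *Let $\Omega=\mathbb R^n$ and $\lambda=\log(1/\varepsilon)\ge1$. Algorithm 3.1, with (2) or (3), reduces $\operatorname{dist}(x^k,\Omega^*)$ by the factor $\varepsilon$ within*

$$C\left(\frac\lambda{\delta(M)}+\frac{m^{3/2}}\ell\sqrt\lambda\right)\tag{22}$$

*iterations. If $\ell\ge1$, then $C\kappa^{3/2}\lambda$ iterations suffice. If, in addition, $\lambda\le\ell/34$ or $\lambda\ge L$, then $C\kappa\lambda$ iterations suffice.*

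PROOF. Suppose that $\|z_N\|>\varepsilon\|z_0\|$, so that $\Delta<2\lambda$. By Lemmas 2.1 and 3.2, $\Psi_0\ge0$ and $\Psi_N\le\Psi(m,m^2)=m\bar f(0)$. Thus $D\le C(m+\ell^{-2})$, and (21) gives (22).

Let $\ell\ge1$. Then (22) is at most $C\kappa(\lambda+\sqrt{L\lambda})$. This proves the claims for $\lambda>\ell/34$. For $\lambda\le\ell/34$, Lemma 3.7 and (20) give $N\le C\kappa\lambda$. ∎

## 4. SOME CONSTRAINED PROBLEMS

Theorem 3.6 does not require a fresh trajectory. It therefore applies to the memory left behind by earlier projections.

For $\Omega=\mathbb R^n_+$, the *reduced form* of (2) replaces $g_i(x)$ by zero whenever $x_i=0$ and $g_i(x)\ge0$. This direction is profitable with the same $\varphi$ [1, Section 4].

**THEOREM 4.1.** *Suppose that Algorithm 3.1 does not stop, and let $x^*$ be its limit. Assume one of the following.*

(a) *The pair is (2) or (3), and $x^*\in\operatorname{int}\Omega$. Put $\bar M=M$.*

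(b) *$\Omega=\mathbb R^n_+$, the pair is the reduced form of (2), and $x^*+F(x^*)>0$. Put $B=\{i:x_i^*>0\}$ and $\bar M=M_{BB}$, and assume $\bar M\ne0$.*

*Then*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le e^{-c\delta(\bar M)}.$$

PROOF. We first identify the face in case (b). Let $Z$ be the complement of $B$. For large $k$, we have $e_B(x^k)=F_B(x^k)$, $e_Z(x^k)=x_Z^k$ and $(g_k)_Z\ge0$.

Fix $i\in Z$. Once $(d_k)_i\ge0$ for such a $k$, this remains true. If it never happened, $x_i^k$ would eventually increase strictly, contrary to $0\le x_i^k\to0$. Hence $(d_k)_Z\ge0$ for large $k$. Each $x_i^k$ with $i\in Z$ is therefore either eventually zero or eventually positive. Let $Z_+$ be the set of indices of the second kind.

Suppose that $Z_+\ne\emptyset$. Then $g_k\to\bar g\ne0$, where $\bar g$ agrees with $F(x^*)$ on $Z_+$ and vanishes elsewhere. Since $(d_k)_{Z_+}\ge(g_k)_{Z_+}$ for large $k$, the norms $\|d_k\|$ stay away from zero. Thus

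$$g_{k+1}^Td_k=\|d_k\|^2+(g_{k+1}-g_k)^Td_k>0$$

for large $k$, and eventually $d_k=g_k$. The numbers $\gamma_k=\bar g^Tx^k$ then satisfy

$$0<\gamma_{k+1}=\gamma_k-(1+o(1))\varphi_k,\qquad\varphi_k\ge(1-o(1))\gamma_k.$$

It follows that $\gamma_{k+1}=o(\gamma_k)$ and $\|x^{k+1}-x^k\|\le\varphi_k/\|g_k\|=O(\gamma_k)$. Hence $\|x^k-x^*\|^{1/k}\to0$, and the assertion holds.

It remains to treat case (a), and case (b) with $Z_+=\emptyset$. In the latter case, extend $\bar M$ by zeros to an $n\times n$ matrix. Let $\Pi$ project onto the range of $\bar M$, and put $z_k=\Pi(x^k-x^*)$, $p_k=d_k/\varphi_k$. For large $k$,

$$g_k=(I+\bar M^T)\bar Mz_k,\qquad\varphi_k=\|\bar Mz_k\|^2,$$

and the projection in Step 3 does not affect $z_{k+1}$. Thus (6) holds for $\bar M$.

By interiority or strict complementarity, $\bar x=x^k-z_k$ is a solution for large $k$. Applying (5) to it gives (7), and also $\|x^k-x^*\|\le2\|z_k\|$. Theorem 3.6 completes the proof. ∎

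**COROLLARY 4.2.** *Suppose that the linear program $\min\{s^Tu:Au\ge b,\ u\ge0\}$ and its dual have unique solutions. Let $A_*\ne0$ be the submatrix of $A$ whose columns and rows correspond to the positive primal and dual variables. Apply Algorithm 3.1 on the nonnegative orthant, with the reduced form of (2), to*

$$F(x)=\gamma\left[\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}x+\begin{pmatrix}s\\-b\end{pmatrix}\right],\qquad\gamma\ge\|A_*^\dagger\|,$$

*where $A_*^\dagger$ is the pseudoinverse. For every such $\gamma$ and every $x^0\ge0$, the algorithm either stops or has asymptotic convergence factor at most*

$$\exp\left(-\frac{c}{\|A_*\|\,\|A_*^\dagger\|}\right).$$

PROOF. A solvable linear program has a strictly complementary primal-dual solution [15], so the unique solution has this property. The positive singular values of $M_{BB}$ are those of $\gamma A_*$, and they are at least one. Apply Theorem 4.1(b). ∎

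## 5. A LOWER BOUND

We now show that the order $\delta(M)$ is exact. The proof uses the standard potential-theoretic approach to polynomial iterations [16].

**THEOREM 5.1.** *Let $\ell>0$ and $L\ge2\max\{1,\ell\}$. There are a nonsingular skew-symmetric matrix $M$, with extreme singular values $\ell,L$, and a unit vector $x^0$ with the following property. Every iteration*

$$d_k=(I+M^T)Mx^k+\beta_kd_{k-1},\qquad x^{k+1}=x^k-\alpha_kd_k,\qquad d_{-1}=0,$$

*with arbitrary $\alpha_k>0$ and $\beta_k\ge0$ satisfies*

$$\|x^k\|\ge\exp\left(-13k\min\{\ell,\ell^2\}/L\right),\qquad\forall k\ge0.$$

PROOF. We have $x^k=\mathcal P_k(M+M^TM)x^0$, where $\mathcal P_0=1$ and

$$\mathcal P_{k+1}(s)=(1+\nu_k-\alpha_ks)\mathcal P_k(s)-\nu_k\mathcal P_{k-1}(s).$$

Here $\nu_0=0$ and $\nu_k=\alpha_k\beta_k/\alpha_{k-1}\ge0$. Up to a constant factor, $\mathcal P_k$ is the characteristic polynomial of a real symmetric tridiagonal matrix. Since $\mathcal P_k(0)=1$, it follows that $\mathcal P_k(s)=\prod_{j=1}^k(1-y_js)$ with real $y_j$.

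Put $\delta_0=\min\{\ell,\ell^2\}/L$ and

$$\Phi(\sigma,y)=\log|1-y(\sigma^2+i\sigma)|=\tfrac12\log\left(1-(2y-y^2)\sigma^2+y^2\sigma^4\right).$$

We construct a probability measure $\pi$ on $[\ell,L]$ such that

$$\int\Phi(\sigma,y)\,d\pi(\sigma)\ge-12\delta_0,\qquad\forall y\in\mathbb R.\tag{23}$$

Since $\Phi\ge0$ for $y\notin[0,2]$, let $y\in[0,2]$. Choose $w\in\mathbb C$ with $|w|=y$ and $\operatorname{Re}w=y-y^2/2$. Then $\Phi(\sigma,y)=\log|1-w\sigma^2|$.

For $0<s\le L/2$, let $\pi_s$ be the distribution of $\sigma$ under which $\sigma^{-2}$ has the arcsine distribution on $[L^{-2},s^{-2}]$. The classical formula for the logarithmic potential of this distribution gives

$$\int\Phi\,d\pi_s=\mathcal G_s(w)-\mathcal G_s(0),\qquad\mathcal G_s(w)=\operatorname{arcosh}\frac{|w-L^{-2}|+|w-s^{-2}|}{s^{-2}-L^{-2}}\ge0.$$

Here $\mathcal G_s(0)=\log\frac{L+s}{L-s}\le3s/L$. If $\ell\ge1/2$, then $\pi=\pi_\ell$ satisfies (23).

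Let $\ell<1/2$. We have $|w-L^{-2}|\ge y-L^{-2}$ and

$$|w-1|=\sqrt{1-2y+2y^2}\ge1-y+y^2/2.$$

Hence $\cosh\mathcal G_1(w)\ge1+y^2/2$, and $\mathcal G_1(w)\ge y/2$. Also $\Phi(\ell,y)\ge\log(1-\ell^2y)\ge-2\ell^2y$. Add a unit mass at $\ell$ to $4\ell^2\pi_1$ and normalize. The terms linear in $y$ cancel, and (23) follows.

The function $\Phi$ is uniformly continuous on $[\ell,L]\times[0,2]$. We may therefore replace $\pi$ by a finitely supported probability measure with positive mass at both endpoints, at the cost of replacing 12 by 13 in (23). For each atom $\sigma$, give $M$ a block $\sigma E$, and give $x^0$ a component of squared norm $\pi(\{\sigma\})$ in that block. By Jensen's inequality,

$$\log\|x^k\|=\frac12\log\int|\mathcal P_k(\sigma^2+i\sigma)|^2d\pi\ge\sum_{j=1}^k\int\Phi(\sigma,y_j)\,d\pi\ge-13k\delta_0.\qquad∎$$

## 6. CONCLUSIONS

On skew-symmetric equations scaled so that $\ell\ge1$, Han's single stored vector lowers the worst-case asymptotic cost per digit from order $\kappa^2$ to order $\kappa$. The upper bound is unaffected by finitely many active projections, and it carries over to linear programs with unique primal and dual solutions.

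We have not determined the best constant $c$, or whether the bound $C\kappa\lambda$ of Theorem 3.8 also holds for $\ell/34<\lambda<L$. The constrained results are asymptotic and do not bound the time needed to identify the optimal face. The proofs use skew-symmetry throughout, so the rate for matrices with a nonzero symmetric part remains open.
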